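# A Sharp Finite-Population Correction for Weighted and Balanced Client Sampling in Differentially Private Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wang and Wu state that sampling $K$ of $N$ clients without replacement enters the error of differentially private federated averaging (DP-FedAvg) through the factor $\frac{N-K}{K(N-1)}$. Their aggregation rule can diverge when client weights are unequal. We determine the best factor that can be guaranteed for all weights, even when every cohort must match $m$ public client features, including the constant one. (i) For $m\le K<N$, an unbiased rule with nonnegative weights has variance at most $\frac{N-K}{(K-m+1)(N-m)}$ times the heterogeneity that the features leave unexplained. In the worst case over weights and features, no estimator based on $K$ clients does better. (ii) This follows from a common strengthening of the theorems of Carathéodory and Maurey. The mean of a finite population with covariance $\Sigma$ of rank at least $K$ has an unbiased $K$-point convex approximation with mean squared error at most $e_K(\Sigma)/e_{K-1}(\Sigma)$, where $e_j$ is an elementary symmetric polynomial of the eigenvalues. (iii) For unclipped DP-FedAvg on smooth, strongly convex losses, the factor in (i) is the exact worst-case asymptotic coefficient of the heterogeneity term, among unbiased sum-to-one rules drawn independently in each round.

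**Keywords:** federated learning; client sampling; data heterogeneity; approximate Carathéodory theorem

**MSC:** 68W15; 62D05; 52A20

## 1. Introduction

A federated learning (FL) server usually hears from only $K$ of its $N$ clients in a round. When local data differ, the choice of this cohort is a source of error. Under differential privacy (DP), the aggregation weights also determine how much of the added noise reaches the global model.

Li, Wang and Wu [1, Theorem 4] bound the sampling error of DP-FedAvg with the factor $1/K$ for sampling with replacement and $\frac{N-K}{K(N-1)}$ for sampling without replacement. The second factor comes from [2], where it is proved for equally weighted clients. In [1] it is stated for arbitrary weights, and Proposition 1 shows that the rule used there can then diverge. Moreover, the experiments in [1] create heterogeneity by giving clients different labels. A server that knew the label proportions could try to cancel this heterogeneity in every round.

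We therefore ask for the best factor that holds for arbitrary weights when the aggregate must be unbiased, balanced on given features, and a convex combination of the uploaded models. We find this factor exactly.

### 1.1. Related Work

- **Unequal weights:** Fraboni et al. [3] show that a random total weight slows FedAvg, and recommend sampling with replacement. The survey design of Rao, Hartley and Cochran (RHC) [4] attains $\frac{N-K}{K(N-1)}+\frac{j(K-j)}{KN(N-1)}$, where $j=N\bmod K$. It is approximately or asymptotically minimax in suitable models [5,6]. For equal weights, the sample mean is exactly minimax [7]. Aronow and Lopatto [8] treat unbiased estimation with coordinatewise bounded outcomes.
- **Balance with signed weights:** The random quadrature of Ermakov and Zolotukhin [9] uses $m$ nodes and is exact on an $m$-dimensional space. Its variance is at most the squared distance of the integrand from that space. Ratios of elementary symmetric polynomials are familiar from volume sampling [10,11]. These methods allow negative weights.
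- **Balance with nonnegative weights:** Carathéodory's theorem gives exact balance without a variance bound. Maurey's sampling argument [12] gives the factor $1/K$ without balance. The cube method [13] balances up to a final rounding step, and sub-isotropic rounding [14] controls covariance up to a constant factor when the constraints leave enough freedom. The cubatures of [15] are positive with high probability when there are many more than $m$ nodes. The convex kernel quadratures of [16] have squared error bounded by a multiple of a tail sum of eigenvalues.

We know of no earlier result that obtains the Ermakov–Zolotukhin bound or the volume-sampling ratio with nonnegative weights for every population.

### 1.2. Contributions

- **Spectral bound:** Convex weights attain the ratio $e_K/e_{K-1}$ (Theorem 1). For every prescribed upper bound on the covariance, this is optimal up to one point (Theorem 3).
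- **Exact correction:** We determine the optimal worst-case factor for all $m\le K<N$ (Theorems 2 and 3), and give an algorithm that attains it. One consequence is an Ermakov–Zolotukhin theorem with nonnegative weights.
- **Convergence:** For unclipped DP-FedAvg with independent rounds, we prove matching asymptotic upper and lower bounds on the heterogeneity term (Theorem 4).

**Synopsis:** Table 1 collects the notation. Section 2 describes the setting, Section 3 states the results, Section 4 evaluates the constants, and Section 5 concludes. The longer proofs are in the appendices.

**Table 1.** Notations.

| Notation | Definition |
|---|---|
| $N,\ K,\ m$ | Numbers of clients, selected clients and features |
| $p,\ a$ | Population weights and random aggregation weights |
| $Q,\ R$ | Numbers of local steps and rounds |
| $\mathcal V,\ \mathcal R_p$ | Feature space and residual variance |
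| $e_j(M)$ | Sum of the $j\times j$ principal minors of $M$, with $e_0=1$ |
| $\preceq$ | Positive semidefinite (PSD) order |

## 2. Preliminaries

### 2.1. Federated Learning and Client Sampling

Fix weights $p_k>0$ with $\sum_{k=1}^Np_k=1$. The goal is to minimize $F=\sum_kp_kF_k$ over $\mathbb R^d$.

**Definition 1.** *A $K$-client rule is a square-integrable random vector $a\in\mathbb R^N$ with $\mathbb E[a]=p$ that always has at most $K$ nonzero entries and satisfies $\sum_ka_k=1$. It is convex if $a\ge0$ always.*

A *feature space* is a linear subspace $\mathcal V\subseteq\mathbb R^N$ that contains the all-ones vector. For example, let $h_{kc}$ be the proportion of label $c$ at client $k$. With $m$ labels, the vectors $(h_{kc})_k$ span a feature space of dimension at most $m$. The *residual variance* of $x\in\mathbb R^N$ is

$$\mathcal R_p(x)=\min_{v\in\mathcal V}\sum_kp_k(x_k-v_k)^2 .$$

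When $\mathcal V$ consists of the constants, this is the weighted variance of $x$.

For a PSD matrix $M$, define

$$\psi_K(M)=\frac{e_K(M)}{e_{K-1}(M)}\quad\text{if }\operatorname{rank}M\ge K,\qquad \psi_K(M)=0\quad\text{otherwise}.$$

We also apply $e_j$ and $\psi_K$ to lists of eigenvalues. Appending zeros to a list changes neither.

### 2.2. The DP-FedAvg Algorithm

In round $r=0,1,\dots$, the server draws a fresh independent copy of $a$ and sends $w_r$ to the clients with $a_k\neq0$. Each takes $Q$ stochastic gradient steps and adds independent noise $\mathcal N(0,\sigma_k^2I_d)$ to its last gradient. It returns the resulting model $w_r^k$, and the server sets

$$w_{r+1}=\sum_ka_kw_r^k. \tag{1}$$

As in the recursion (A2) of [1], we omit clipping. The noise levels $\sigma_k$ are arbitrary constants. We treat $p$ and $\mathcal V$ as public, so aggregation preserves any DP guarantee of the individual uploads. We make no further privacy claim.

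For sampling without replacement, [1] uses $a_k=\frac NKp_k\mathbf 1\{k\in S\}$, with $S$ a uniform $K$-subset. These weights need not sum to one. The following is an extreme case of the effect noted in [3].

**Proposition 1.** *Let $p$ be nonuniform, $K<N$, $F_k(w)=\frac\mu2w^2$ for all $k$, and $w_0\ne0$. Use exact gradients, the weights above, and the step size $2/(\mu(t+\alpha))$ of [1] at iteration $t$, with $\alpha\ge8$. Then $\mathbb E[F(w_R)]$ grows at least exponentially in $R$, with or without clipping.*

**Proof.** The sum $W=\sum_ka_k$ has mean one and is not constant, so $\mathbb E[W^2]>1$. Before noise is added, all selected clients hold the same model. Step $t$ multiplies this model by a factor of at least $1-2/(t+\alpha)$, clipped or not. The noise can only increase the second moment. Hence

$$\mathbb E[w_R^2]\ge w_0^2\,\mathbb E[W^2]^R\prod_{t=0}^{QR-1}\Big(1-\frac2{t+\alpha}\Big)^2,$$

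and the product decays only polynomially. □

## 3. Theoretical Analysis

### 3.1. Assumptions

Throughout, $1\le m\le K<N$ and

$$\lambda=\frac{N-K}{(K-m+1)(N-m)}. \tag{2}$$

The next two assumptions are needed only in Section 3.4.

**Assumption 1.** *Each $F_k$ is $L$-smooth and $\mu$-strongly convex.*

**Assumption 2.** *Given the past, each stochastic gradient of client $k$ is unbiased and has variance at most $\phi_k^2/b$, where $b$ is the batch size. The clients and the server use independent randomness.*

### 3.2. Sampling Analysis

We first allow the rule to depend on the vectors being averaged.

**Theorem 1.** *Let $x_1,\dots,x_N$ be vectors in a Euclidean space, with mean $\bar x=\sum_kp_kx_k$ and covariance $\Sigma=\sum_kp_k(x_k-\bar x)(x_k-\bar x)^\top$. There is a convex $K$-client rule such that*

$$\mathbb E\Big\|\sum_ka_kx_k-\bar x\Big\|^2\le\psi_K(\Sigma). \tag{3}$$

**Proof.** See Appendix A. □

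**Remark 1.** If $K>\operatorname{rank}\Sigma$, the error is zero, which is Carathéodory's theorem. Lemma A1 gives $\psi_K(\Sigma)\le\operatorname{tr}(\Sigma)/K$, which is Maurey's bound.

By duality, we obtain a single rule that works for all client updates.

**Theorem 2.** *For every $p$ and every feature space $\mathcal V$ of dimension at most $m$, there is a convex $K$-client rule such that*

$$\operatorname{Var}(a^\top x)\le\lambda\,\mathcal R_p(x)\qquad\text{for all }x\in\mathbb R^N. \tag{4}$$

*In particular, $a^\top v=p^\top v$ almost surely for every $v\in\mathcal V$.*

**Proof.** See Appendix B.1. □

Such a rule can be sampled by removing clients successively, in the spirit of [17,18]. For a probability vector $a$ with support $S$, let $C(a)$ be the matrix of the quadratic form $\mathcal R_a$ on $\mathbb R^S$.

**Algorithm 1.** Balanced client elimination.

1. Set $a=p$.
2. Let $S$ be the support of $a$, and $s=|S|$. If $s\le K$, return $a$.
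3. Find a probability vector $\pi$ on $S$ and a matrix $Z$ with columns $z_i\in\mathbb R^S$, $i\in S$, such that
$$\sum_iz_i=0,\qquad \pi_ia+z_i\ge0,\qquad(\pi_ia+z_i)_i=0,\qquad\begin{pmatrix}C(a)/(s-m)^2&Z\\Z^\top&\operatorname{diag}(\pi)\end{pmatrix}\succeq0 .$$
4. Draw $i\sim\pi$, replace $a$ by $a+z_i/\pi_i$, and go to Step 2.

**Proposition 2.** *The semidefinite program in Step 3 is always feasible. With exact solutions, Algorithm 1 stops after at most $N-K$ iterations, and its output satisfies Theorem 2.*

**Proof.** See Appendix B.2. □

Only the stopping test depends on $K$. One run therefore gives nested cohorts that satisfy (4) for every $K\ge m$.

**Remark 2** (The case $m=1$). Here Step 3 has an explicit solution: *remove client $i$ with probability proportional to $1/a_i$, and share its weight equally among the remaining clients.*

To check this, let $H=\sum_{i\in S}1/a_i$, and let $\tilde x$ be the unweighted mean of $x$ on $S$. The step changes $a^\top x$ by $\frac{s}{s-1}a_i(\tilde x-x_i)$, which has mean zero. Shift $x$ so that $a^\top x=0$. The variance of the change is then

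$$\frac{s^2}{(s-1)^2H}\big(\mathcal R_a(x)+\tilde x^2\big).$$

Since $\tilde x=\sum_{i\in S}(1/s-a_i)x_i$, Cauchy–Schwarz gives $\tilde x^2\le(H/s^2-1)\mathcal R_a(x)$. The variance is thus at most $\mathcal R_a(x)/(s-1)^2$, as required.

This rule attains the factor stated in [1] for all weights. It strictly improves the RHC factor whenever $K$ does not divide $N$.

Since $\lambda\le1/(K-m+1)$ for every $N$, Theorem 2 extends to infinite populations.

**Corollary 1.** *Let $\nu$ be a probability measure on a standard Borel space. Let $\mathcal V\subseteq L^2(\nu)$ be a subspace of dimension $m\le K$ that contains the constants. There is a random probability measure $\hat\nu$ with at most $K$ atoms such that $\mathbb E[\hat\nu]=\nu$ and*

$$\operatorname{Var}\Big(\int g\,d\hat\nu\Big)\le\frac{\operatorname{dist}_{L^2(\nu)}(g,\mathcal V)^2}{K-m+1}\qquad\text{for all }g\in L^2(\nu).$$

**Proof.** See Appendix B.3. □

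For $K=m$, this is the guarantee of [9] with nonnegative weights.

### 3.3. Lower Bounds

**Theorem 3.**

*(i) For every $c<\lambda$, there are weights $p$ and an $m$-dimensional feature space with the following property. For every randomized estimator $\hat x$ that reads at most $K$ coordinates of $x$, some $x\in\mathbb R^N$ satisfies*

$$\mathbb E(\hat x-p^\top x)^2>c\,\mathcal R_p(x).$$

*The estimator may be adaptive, nonlinear and biased.*

*(ii) For every PSD matrix $\Sigma$ of rank greater than $K$, there is a finite population with covariance $\preceq\Sigma$ whose mean is at squared distance at least $\psi_{K+1}(\Sigma)$ from every affine combination of $K$ of its points.*

*(iii) For the equally weighted vertices of a regular simplex, no $K$-client rule improves on (3).*

**Proof.** See Appendix C. □

**Remark 3.** By (i), requiring unbiasedness, linearity and nonnegative weights costs nothing in the worst case. By (ii), Theorem 1 and Lemma A1, the worst-case error over populations with covariance $\preceq\Sigma$ lies between $\psi_{K+1}(\Sigma)$ and $\psi_K(\Sigma)$.

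### 3.4. Convergence Analysis for DP-FedAvg

Let $w^\star$ minimize $F$. Define the unexplained heterogeneity and the noise level of an upload by

$$\zeta_{\mathcal V}^2=\sum_{j=1}^d\mathcal R_p\big((\partial_jF_k(w^\star))_k\big),\qquad\omega_k=\frac{\phi_k^2}{bQ}+\frac{d\sigma_k^2}{Q^2}.$$

Smoothness gives $\zeta_{\mathcal V}^2\le\sum_kp_k\|\nabla F_k(w^\star)\|^2\le2L\Gamma$, where $\Gamma=\min F-\sum_kp_k\min F_k$ is the heterogeneity measure of [1,2].

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and consider the unclipped iteration (1).*

*(i) Use the rule of Theorem 2 and the local step size $1/(\mu Q(r+1))$ in round $r$. Then*

$$\limsup_{R\to\infty}R\,\mathbb E\|w_R-w^\star\|^2\le\frac{V}{\mu^2},\qquad V=\lambda\zeta_{\mathcal V}^2+\sum_k\big(p_k^2+\lambda p_k(1-p_k)\big)\omega_k .$$

*(ii) Let $0<c<\lambda$, and take $p$ and $\mathcal V$ from Theorem 3(i). For every $K$-client rule, there are one-dimensional quadratic losses with exact gradients such that*

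$$\liminf_{R\to\infty}R\,\mathbb E|w_R-w^\star|^2>c\,\zeta_{\mathcal V}^2/\mu^2 .$$

*This holds for all $w_0\ne w^\star$, all $Q$ and $\sigma_k$, and all deterministic step sizes shared by the clients.*

**Proof.** See Appendix D. □

**Remark 4** (Label skew and DP noise). Suppose $F_k=\sum_ch_{kc}f_c$ for $m$ common class losses $f_c$, and let $\mathcal V$ be spanned by the label proportions. Then $\zeta_{\mathcal V}=0$, however large $\Gamma$ is. For equal weights and $\omega_k=\omega$, the remaining term is $\frac{N-m+1}{N}\cdot\frac{\omega}{K-m+1}$. Uniform sampling has noise term $\omega/K$, so exact balance costs at most $m-1$ clients' worth of noise averaging.

**Remark 5** (Scope). Part (ii) concerns rules drawn independently in each round. It does not cover servers that store past updates or coordinate cohorts across rounds.

## 4. Numerical Illustration

Table 2 evaluates the variance factors for $N=100$, the population size in [1]. The values $m=2$ and $m=10$ correspond to the labels of Adult and MNIST. All entries come from the formulas; no training experiments were run.

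**Table 2.** Variance factors for arbitrary weights. The last two columns multiply only the variance that the labels leave unexplained.

| $K$ | With replacement | RHC | $m=1$ | $m=2$ | $m=10$ |
|---|---|---|---|---|---|
| 10 | 0.1000 | 0.0909 | 0.0909 | 0.1020 | 1.0000 |
| 40 | 0.0250 | 0.0162 | 0.0152 | 0.0157 | 0.0215 |
| 80 | 0.0125 | 0.0040 | 0.0025 | 0.0026 | 0.0031 |

## 5. Conclusions and Future Works

The correction stated in [1] can be attained for all client weights once the aggregation rule is changed. It is the case $m=1$ of the sharp worst-case constant (2). Two questions remain. One is whether Step 3 of Algorithm 1 has a solution as simple as Remark 2 when $m>1$. The other is how the constant changes when privacy budgets limit each client's participation probability.

## Appendix A. Proof of Theorem 1

### A.1. Key Lemmas

**Lemma A1.**

*(i) The function $\psi_K$ is nondecreasing in each nonnegative argument. Wherever $e_{K-1}>0$, its partial derivatives lie in $[0,1]$.*

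*(ii) If $\theta_1\ge\dots\ge\theta_{N-1}\ge0$, then $\psi_K(\theta)\le\lambda\sum_{j=m}^{N-1}\theta_j$.*

*(iii) For such $\theta$, we have $\psi_K(\theta+\varepsilon\mathbf 1)\to\psi_K(\theta)$ as $\varepsilon\downarrow0$.*

**Proof.** We use Newton's inequalities: for $n$ nonnegative variables, the sequence $e_j/\binom nj$ is log-concave, and hence so is $e_j$.

(i) Let $\hat e_j$ denote the polynomial with $\theta_i$ omitted, and set $\hat e_{-1}=0$. Where $e_{K-1}>0$,

$$\psi_K=\frac{\hat e_K+\theta_i\hat e_{K-1}}{\hat e_{K-1}+\theta_i\hat e_{K-2}},\qquad\partial_i\psi_K=\frac{\hat e_{K-1}^2-\hat e_K\hat e_{K-2}}{(\hat e_{K-1}+\theta_i\hat e_{K-2})^2}\in[0,1].$$

This region is closed under increasing the arguments, and $\psi_K=0$ outside it. Monotonicity follows.

(ii) By (i), it suffices to treat positive $\theta$. Send $\theta_1,\dots,\theta_{m-1}$ to infinity one at a time. With $k=K-m+1$ and $n=N-m$, monotonicity and Newton's inequalities give

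$$\psi_K(\theta)\le\psi_k(\theta_m,\dots,\theta_{N-1})\le\frac{n-k+1}{kn}\sum_{j\ge m}\theta_j .$$

The last coefficient equals $\lambda$.

(iii) This is clear if $e_{K-1}(\theta)>0$. Otherwise, apply (ii) with $m=K$ to $\theta+\varepsilon\mathbf 1$. □

For a symmetric matrix $B$ and a unit vector $u$, let $B_u$ be the compression of $B$ to $u^\perp$. Call $(B,u)$ *admissible* if

$$B_u\succ0\qquad\text{and}\qquad\Phi(u):=u^\top Bu+\psi_K(B_u)<0 .$$

**Lemma A2.** *Let $B$ have order $n\ge K$. If $(B,u)$ is admissible and $u\ge0$, then $z^\top Bz<0$ for some $z\ge0$ with at most $K$ nonzero entries.*

If signs are ignored, it is standard that $e_K(B)<0$ forces a negative principal minor of order $K$; see [19]. The proof combines this averaging argument with two deformations that preserve nonnegativity.

**Proof.** We begin with an observation. Let $M$ be symmetric of order at least $K$. Suppose it has one negative eigenvalue $-\beta$, with unit eigenvector $v$, and that its other eigenvalues are positive. Then $e_K(M)=e_{K-1}(M_v)(\psi_K(M_v)-\beta)$ and $e_{K-1}(M_v)>0$. Hence

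$$(M,v)\text{ is admissible}\iff e_K(M)<0. \tag{A1}$$

We use induction on $n$. For $n=K$, take $z=u$. Now let $n>K$, and write $B^{(i)}$ for $B$ without row and column $i$.

*Step 1: deleting a zero coordinate.* Suppose $u_i=0$, and let $u'$ be $u$ without that coordinate. Then $(B^{(i)})_{u'}$ is a compression of $B_u$, so it is positive definite. By Cauchy interlacing and Lemma A1(i), its value of $\psi_K$ is at most $\psi_K(B_u)$. Thus $(B^{(i)},u')$ is admissible, and the induction hypothesis applies. This settles every admissible pair of order $n$ whose vector is nonnegative and has a zero coordinate.

*Step 2: moving to the eigenvector.* Since $B_u\succ0$ and $u^\top Bu<0$, the matrix $B$ has $n-1$ positive eigenvalues and one negative eigenvalue $-\beta$. The corresponding unit eigenvector $v$ is not in $u^\perp$, so we may take $u^\top v>0$. We claim that $(B,y)$ is admissible for every $y$ on the short great-circle arc from $u$ to $v$.

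For unit $y$, Cramer's rule gives $\det B_y=\det B\cdot y^\top B^{-1}y$. Since $\det B<0$, we have $u^\top B^{-1}u<0$. The numbers $u^\top B^{-1}v$ and $v^\top B^{-1}v$ are also negative. Therefore $y^\top B^{-1}y<0$ along the arc. So $B_y$ stays nonsingular, and by continuity it stays positive definite.

Next we show that $\Phi$ does not increase along the arc. Fix $y\ne v$ on it and put $A=B_y$. Let $h$ be the component of $By$ in $y^\perp$, and write $v=(v^\top y)(y+g)$ with $g\perp y$. Projecting $Bv=-\beta v$ onto $y^\perp$ gives

$$h=-(A+\beta I)g .$$

The rotation $\exp(\varepsilon(gy^\top-yg^\top))$ moves $y$ along the arc toward $v$. We use it to identify the new orthogonal complement with $y^\perp$. At $\varepsilon=0$, the derivative of $y^\top By$ is $2h^\top g$, and the derivative of the compression is $-(gh^\top+hg^\top)$. With $D=\nabla\psi_K(A)$, we obtain

$$\frac{d\Phi}{d\varepsilon}=2h^\top(I-D)g=-2g^\top(A+\beta I)(I-D)g\le0 .$$

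The inequality holds because $D$ is diagonal in an eigenbasis of $A$, with entries in $[0,1]$ by Lemma A1(i). This proves the claim.

If some point of the arc has a zero coordinate, the first such point is nonnegative, and Step 1 applies. Otherwise $v>0$, and $e_K(B)<0$ by (A1).

*Step 3: shrinking one coordinate.* Counting principal minors gives

$$\sum_ie_K(B^{(i)})=(n-K)\,e_K(B)<0 .$$

Choose $i$ with $e_K(B^{(i)})<0$. For $t\in[0,1]$, let $T_t$ be the identity matrix with its $i$-th diagonal entry replaced by $t$. Put $B(t)=T_tBT_t$. Then

$$e_K(B(t))=t^2e_K(B)+(1-t^2)\,e_K(B^{(i)})<0 .$$

For $t>0$, the matrix $B(t)$ has the same inertia as $B$. By interlacing, $B^{(i)}$ has at least $n-2$ positive eigenvalues. Its remaining eigenvalue is negative, because $e_K(B^{(i)})<0$. Thus $B(t)$ has exactly one negative eigenvalue for every $t\in[0,1]$.

Choose the corresponding unit eigenvector $v(t)$ continuously, with $v(1)=v>0$. Row $i$ of $B(0)$ vanishes, so $v(0)_i=0$. Let $t$ be the largest parameter at which $v(t)$ has a zero coordinate. Then $v(t)\ge0$, and there are two cases.

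- If $t>0$, then $(B(t),v(t))$ is admissible by (A1). Step 1 gives a vector $z$ for $B(t)$, and $T_tz$ is the required vector for $B$.
- If $t=0$, delete coordinate $i$ from $v(0)$. By (A1), the result forms an admissible pair with $B^{(i)}$, and the induction hypothesis applies. □

### A.2. Completing the Proof of Theorem 1

Put $P=\operatorname{diag}(p)$, $u=(\sqrt{p_k})_k$ and

$$G_{ij}=\sqrt{p_ip_j}\,\langle x_i-\bar x,x_j-\bar x\rangle .$$

Then $G\succeq0$, $Gu=0$, and $G$ has the same nonzero eigenvalues as $\Sigma$. Let $\mathcal A$ be the compact set of probability vectors with at most $K$ nonzero entries. The squared error of $a\in\mathcal A$ is $q(a)=z^\top Gz$, where $z=P^{-1/2}a$. It suffices to show that $(p,\psi_K(G))$ lies in the closed convex set

$$\mathcal E=\operatorname{conv}\{(a,\tau):a\in\mathcal A,\ \tau\ge q(a)\}.$$

First assume $G_u\succ0$. Suppose that $(p,\tau)\notin\mathcal E$ for some $\tau>\psi_K(G)$. Separation gives a vector $\ell$ and a number $c\ge0$ with

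$$c\,q(a)+\ell^\top(a-p)>c\,\tau\qquad\text{for all }a\in\mathcal A. \tag{A2}$$

Since $p\in\operatorname{conv}\mathcal A$, we have $c>0$, and we may take $c=1$. Adding a constant vector to $\ell$, we may also assume $\ell^\top p=0$. Set $h=P^{1/2}\ell$ and

$$B=G+\tfrac12(hu^\top+uh^\top)-\tau uu^\top .$$

Then $B_u=G_u$ and $u^\top Bu=-\tau$, so $(B,u)$ is admissible. Take $z$ from Lemma A2 and scale it so that $u^\top z=1$. The vector $a=P^{1/2}z$ lies in $\mathcal A$ and satisfies

$$q(a)+\ell^\top a-\tau=z^\top Bz<0 .$$

This contradicts (A2). Since $\mathcal E$ is closed, it contains $(p,\psi_K(G))$.

In general, apply this argument to $G_\varepsilon=G+\varepsilon(I-uu^\top)$. Since $G\preceq G_\varepsilon$, we get $(p,\psi_K(G_\varepsilon))\in\mathcal E$. Let $\varepsilon\downarrow0$ and use Lemma A1(iii). □

## Appendix B. Proofs of Theorem 2 and Its Consequences

### B.1. Proof of Theorem 2

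Keep the notation $P$ and $u$. Let $\Pi$ be the orthogonal projector onto $(P^{1/2}\mathcal V)^\perp\subseteq u^\perp$. Its rank is at least $N-m$, and $\mathcal R_p(x)=\|\Pi P^{1/2}x\|^2$.

As $a$ ranges over convex $K$-client rules, the matrices $\operatorname{Cov}(P^{-1/2}a)$ form a compact convex set $\mathcal C$ of operators on $u^\perp$. We need some $C\in\mathcal C$ with $C\preceq\lambda\Pi$. If there is none, separation gives $G\succeq0$ with $Gu=0$ and

$$\operatorname{tr}(GC)>\lambda\operatorname{tr}(G\Pi)\qquad\text{for all }C\in\mathcal C .$$

Let $\theta_1\ge\dots\ge\theta_{N-1}$ be the eigenvalues of $G_u$. The argument of Appendix A.2 applies to every such $G$. With Lemma A1(ii), it gives some $C\in\mathcal C$ such that

$$\operatorname{tr}(GC)\le\psi_K(G)\le\lambda\sum_{j=m}^{N-1}\theta_j\le\lambda\operatorname{tr}(G\Pi).$$

The last step is Ky Fan's minimum principle for the sum of the $N-m$ smallest eigenvalues. This is a contradiction. □

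### B.2. Proof of Proposition 2

Apply Theorem 2 on $S$, with weights $a$ and cohort size $s-1$. It gives a rule $a'$ with $\operatorname{Cov}(a')\preceq C(a)/(s-m)^2$. Let $J$ be the first index in $S$ with $a'_J=0$, and put

$$\pi_i=\mathbb P[J=i],\qquad z_i=\mathbb E[(a'-a)\mathbf 1\{J=i\}].$$

Jensen's inequality gives $\sum_{\pi_i>0}z_iz_i^\top/\pi_i\preceq\operatorname{Cov}(a')$. Feasibility follows by taking a Schur complement.

Conversely, any feasible pair defines a mean-zero step with covariance $\preceq C(a)/(s-m)^2$. The step removes a client and keeps the weights nonnegative. It also preserves all feature means, since $C(a)$ annihilates the features.

Put $\lambda_s=\frac{s-K}{(K-m+1)(s-m)}$ for $s>K$, and $\lambda_s=0$ otherwise. This sequence is nondecreasing and at most one. We show by induction on $s$ that, started from $a$, the final estimate has variance at most $\lambda_s\mathcal R_a(x)$. This is trivial for $s\le K$.

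Let $a^+$ be the next iterate, and let $\delta=\operatorname{Var}(x^\top a^+)\le\mathcal R_a(x)/(s-m)^2$. Let $y$ be the residual of $x$ under the weights $a$. Then $y^\top a=0$ and $\operatorname{Var}(y^\top a^+)=\delta$. Because $\mathcal V$ contains the constants,

$$\mathbb E[\mathcal R_{a^+}(x)]\le\mathbb E\Big[\sum_ka_k^+y_k^2-(y^\top a^+)^2\Big]=\mathcal R_a(x)-\delta .$$

By the law of total variance, the final variance is at most

$$\delta+\lambda_{s-1}\big(\mathcal R_a(x)-\delta\big)\le\Big(\lambda_{s-1}+\frac{1-\lambda_{s-1}}{(s-m)^2}\Big)\mathcal R_a(x)=\lambda_s\mathcal R_a(x).\qquad\square$$

### B.3. Proof of Corollary 1

Identify the space with a Borel subset of $[0,1]$, and fix Borel representatives of a basis of $\mathcal V$ that includes the constant $1$. Consider the countable family consisting of this basis and all monomials. By the strong law of large numbers, there are empirical measures $\nu_n$ along which the integral of every product of two members converges to its $\nu$-integral.

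Apply Theorem 2 to $\nu_n$, or keep $\nu_n$ itself if it has at most $K$ atoms. The $K$ nodes and weights lie in a compact set, so their laws converge weakly along a subsequence. Let $\hat\nu$ be the limiting random measure. For every polynomial $g$ and every $v\in\mathcal V$,

$$\mathbb E\int g\,d\hat\nu=\int g\,d\nu,\qquad\operatorname{Var}\Big(\int g\,d\hat\nu\Big)\le\frac{\|g-v\|_{L^2(\nu)}^2}{K-m+1}.$$

The first identity gives $\mathbb E[\hat\nu]=\nu$. In particular, $\hat\nu$ is almost surely carried by the original space. Jensen's inequality gives $\mathbb E(\int g\,d\hat\nu)^2\le\|g\|^2_{L^2(\nu)}$ for all $g\in L^2(\nu)$. The variance bound therefore extends to $L^2(\nu)$ by density. □

## Appendix C. Proof of Theorem 3

(i) We use a Gaussian prior; for $m=1$ the conclusion goes back to [7]. Divide the clients into $m$ classes. Let $m-1$ of them be singletons of total weight $\varepsilon>0$, with $\varepsilon=0$ if $m=1$. The last class has $n=N-m+1$ clients, each of weight $(1-\varepsilon)/n$. Let $\mathcal V$ be spanned by the class indicators.

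Let $x_k$ be the sum of an individual $\mathcal N(0,1)$ variable and an $\mathcal N(0,T^2)$ variable shared by its class, all independent. Then

$$\mathbb E[\mathcal R_p(x)]=(1-\varepsilon)\frac{n-1}n .$$

Condition on the estimator's internal randomness. The event that it reads a given set $S$ then depends only on $x_S$, so adaptivity does not change the posterior. The posterior variance of $p^\top x$ depends only on $S$. The mean squared error is at least the minimum of this variance over $|S|\le K$.

If $S$ misses a class, the posterior variance tends to infinity with $T$. Otherwise $S$ contains $j$ members of the last class, with $1\le j\le K-m+1$, and the posterior variance is

$$\frac{(1-\varepsilon)^2}{n^2}\Big(n-j+\frac{(n-j)^2}{j+T^{-2}}\Big)\xrightarrow[T\to\infty]{}(1-\varepsilon)^2\,\frac{n-j}{nj}.$$

Hence an estimator with error at most $c\,\mathcal R_p(x)$ for all $x$ must have $c\ge(1-\varepsilon)\lambda$. Choose $\varepsilon$ small enough to rule this out.

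(ii) Let $\theta_1,\dots,\theta_n$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_j$. Choose $t>0$ so that the numbers $\pi_j=\theta_j/(\theta_j+t)$ sum to $K$. Put

$$q_j=1-\pi_j,\qquad\rho=\sum_j\pi_jq_j,\qquad p_j=\frac{\pi_jq_j}\rho,\qquad x_j=\frac{\sqrt{t\rho}}{q_j}\,v_j .$$

This population has second moment $\Sigma$, so its covariance is $\preceq\Sigma$.

Let $a$ sum to one and have at most $K$ nonzero entries. Set $y_j=\rho(a_j-p_j)/q_j$. The squared error is $(t/\rho)\sum_jy_j^2$, and $\sum_jq_jy_j=0$. Whenever $a_j=0$, we have $q_j-y_j=1$. Therefore

$$\sum_jq_j=n-K\le\sum_j(q_j-y_j)^2=\sum_jq_j^2+\sum_jy_j^2 .$$

So $\sum_jy_j^2\ge\rho$, and the squared error is at least $t$.

Finally, we use a theorem of Darroch [20]: if a sum of independent Bernoulli variables has an integer mean, then that mean is a mode. With success probabilities $\pi_j$, the sum equals $l$ with probability proportional to $e_l(\theta)t^{-l}$. Hence $e_{K+1}(\theta)\le t\,e_K(\theta)$, that is, $t\ge\psi_{K+1}(\Sigma)$.

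(iii) Take the standard basis of $\mathbb R^N$ with equal weights. Its covariance has $N-1$ nonzero eigenvalues, all equal to $1/N$, so $\psi_K=1/K-1/N$. Every $K$-client rule has $\|a-p\|^2=\|a\|^2-1/N\ge1/K-1/N$. □

## Appendix D. Proof of Theorem 4

(i) Write $\gamma=1/(\mu(r+1))$ and $\Delta_r=\mathbb E\|w_r-w^\star\|^2$. Constants in $O(\cdot)$ may depend on the instance and on $Q$, but not on $r$. For the analysis, run the local steps at all clients, independently of $a$.

The gradients are Lipschitz and $Q$ is fixed, so each local iterate is at mean squared distance $O(\gamma^2(1+\Delta_r))$ from $w_r$. Thus

$$w_r^k=w_r-\gamma\big(\nabla F_k(w_r)+\xi_k+\delta_k\big),\qquad\mathbb E\|\delta_k\|^2=O\big(\gamma^2(1+\Delta_r)\big).$$

Here $\xi_k$ is the sum of the $Q$ gradient errors and the DP noise, divided by $Q$. Given the past, the $\xi_k$ are independent and centered, with $\mathbb E\|\xi_k\|^2\le\omega_k$.

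Applying (4) to a coordinate vector gives $\mathbb E[a_k^2]\le p_k^2+\lambda p_k(1-p_k)$. We also apply (4) to each coordinate of the gradients at $w^\star$, whose weighted mean is zero. Together these give

$$\mathbb E\Big\|\sum_ka_k\big(\nabla F_k(w^\star)+\xi_k\big)\Big\|^2\le V .$$

Expand $\|w_{r+1}-w^\star\|^2$. Use $\mathbb E[a]=p$ and strong convexity in the cross term, and smoothness in the quadratic term. This yields

$$\Delta_{r+1}\le(1-2\mu\gamma)\Delta_r+\gamma^2V+O\big(\gamma^2(\Delta_r+\sqrt{\Delta_r}+\gamma)\big). \tag{A3}$$

For large $r$, the right side is at most $\big(1-\frac{3}{2(r+1)}\big)\Delta_r+O(r^{-2})$. Induction gives $\Delta_r=O(1/r)$. Multiplying (A3) by $r(r+1)$ now gives

$$r(r+1)\Delta_{r+1}\le(r-1)r\Delta_r+V/\mu^2+o(1).$$

Summing over $r$ proves (i).

(ii) By Theorem 3(i), some $x$ satisfies $U:=\operatorname{Var}(a^\top x)>c\,\mathcal R_p(x)$. Take $F_k(w)=\frac\mu2(w-x_k)^2$. Then $w^\star=p^\top x$ and $\zeta_{\mathcal V}^2=\mu^2\mathcal R_p(x)$. For a deterministic number $\beta_r$ that depends on the step sizes,

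$$w_{r+1}=(1-\beta_r)w_r+\beta_r\,a^\top x+\xi,$$

where $\xi$ is centered given $w_r$ and $a$. Hence

$$\Delta_{r+1}\ge(1-\beta_r)^2\Delta_r+\beta_r^2U\ge\big(\Delta_r^{-1}+U^{-1}\big)^{-1}.$$

It follows that $\Delta_R\ge(\Delta_0^{-1}+R/U)^{-1}$. So $\liminf_RR\Delta_R\ge U>c\,\zeta_{\mathcal V}^2/\mu^2$. □

## References

1. Li, Y.; Wang, S.; Wu, Q. Convergence analysis for differentially private federated averaging in heterogeneous settings. *Mathematics* **2025**, *13*, 497.
2. Li, X.; Huang, K.; Yang, W.; Wang, S.; Zhang, Z. On the convergence of FedAvg on non-IID data. In Proceedings of ICLR, 2020.
3. Fraboni, Y.; Vidal, R.; Kameni, L.; Lorenzi, M. A general theory for client sampling in federated learning. arXiv:2107.12211.
4. Rao, J.N.K.; Hartley, H.O.; Cochran, W.G. On a simple procedure of unequal probability sampling without replacement. *J. R. Stat. Soc. B* **1962**, *24*, 482–491.
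5. Cheng, C.-S.; Li, K.-C. A minimax approach to sample surveys. *Ann. Stat.* **1983**, *11*, 552–563.
6. Stenger, H. Asymptotic analysis of minimax strategies in survey sampling. *Ann. Stat.* **1989**, *17*, 1301–1314.
7. Bickel, P.J.; Lehmann, E.L. A minimax property of the sample mean in finite populations. *Ann. Stat.* **1981**, *9*, 1119–1122.
8. Aronow, P.M.; Lopatto, P. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
9. Ermakov, S.M.; Zolotukhin, V.G. Polynomial approximations and the Monte-Carlo method. *Theory Probab. Appl.* **1960**, *5*, 428–431.
10. Deshpande, A.; Rademacher, L.; Vempala, S.; Wang, G. Matrix approximation and projective clustering via volume sampling. *Theory Comput.* **2006**, *2*, 225–247.
11. Belhadji, A.; Bardenet, R.; Chainais, P. Kernel interpolation with continuous volume sampling. In Proceedings of ICML, 2020.
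12. Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981, Exposé 5.
13. Deville, J.-C.; Tillé, Y. Efficient balanced sampling: The cube method. *Biometrika* **2004**, *91*, 893–912.
14. Bansal, N. On a generalization of iterated and randomized rounding. In Proceedings of STOC, 2019.
15. Migliorati, G.; Nobile, F. Stable high-order randomized cubature formulae in arbitrary dimension. *J. Approx. Theory* **2022**, *275*, 105706.
16. Hayakawa, S.; Oberhauser, H.; Lyons, T. Positively weighted kernel quadrature via subsampling. In Proceedings of NeurIPS, 2022.
17. Tillé, Y. An elimination procedure for unequal probability sampling without replacement. *Biometrika* **1996**, *83*, 238–241.
18. Dereziński, M.; Warmuth, M.K. Reverse iterative volume sampling for linear regression. *J. Mach. Learn. Res.* **2018**, *19*, 1–39.
19. Blekherman, G.; Dey, S.S.; Shu, K.; Sun, S. Hyperbolic relaxation of $k$-locally positive semidefinite matrices. *SIAM J. Optim.* **2022**, *32*, 470–490.
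20. Darroch, J.N. On the distribution of the number of successes in independent trials. *Ann. Math. Stat.* **1964**, *35*, 1317–1321.
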